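# On the number of second order cones in representations of p-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact representations of the $p$-order cone in $\mathbb R^{n+1}$, $n\ge2$, for rational $p=r/s>1$ in lowest terms. Morenko, Vinel, Yu and Krokhmal gave one with $n\rho$ three-dimensional second order cones, where $\rho=\lceil\log_2 r\rceil$. When cones of any dimension are allowed and linear constraints are not counted, we show that $(n-1)\rho+4$ cones suffice for odd $r$, and $(n-1)(\rho-1)+4$ for even $r$. All but four of them are three-dimensional. These counts are optimal among all representations up to an additive 4 and 3, respectively. We also obtain $(n-1+\varepsilon)\log_2 r+O(n)$ cones whose dimension depends only on $n$ and $\varepsilon$.

## 1 Introduction

Let $n\ge2$, let $p=r/s>1$ with $r,s$ coprime positive integers, and put $\rho=\lceil\log_2r\rceil$. Consider the $p$-order cone and the rotated second order cone of dimension $d\ge3$:

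$$\mathcal K_p=\{(t,\mathbf w)\in\mathbb R^{n+1}_+ : t\ge\|\mathbf w\|_p\},\qquad \mathcal Q^d=\{(y,z,\mathbf x)\in\mathbb R_+^2\times\mathbb R^{d-2}:\|\mathbf x\|^2\le yz\}.$$

A *representation with $N$ cones* of a convex set is a description of it as

$$\{\mathbf x:\ \exists\,\mathbf y,\ \ A(\mathbf x,\mathbf y)\in\mathcal Q^{d_1}\times\dots\times\mathcal Q^{d_N}\times\mathbb R^m_+\},\tag{1}$$

where $A$ is a real affine map and $m$ is arbitrary. We ask for the least such $N$ for $\mathcal K_p$, and denote it by $N(p,n)$. The sign restriction on $\mathbf w$ is immaterial, since linear constraints can impose or remove it.

Morenko et al. [8, Theorem 3] split $\mathcal K_p$ into $n$ power inequalities and represent each by $\rho$ three-dimensional cones, so that $N(p,n)\le n\rho$. Wang [11] used Reznick's mediated sets [9] to prove that $\rho$ is optimal for one power inequality among *simple* representations, that is, systems of inequalities $x_k^2\le x_ix_j$. Blanco and Martínez-Antón [3] compute smallest representations of this kind for generalized power cones. Both papers keep the splitting into $n$ inequalities, and $n\rho$ is also the count used in [2].

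We determine $N(p,n)$ up to an additive constant. Define

$$L(p,n)=\begin{cases}(n-1)\rho,& r\text{ odd},\\ (n-1)(\rho-1)+1,& r\text{ even}.\end{cases}$$

Theorems 1 and 2 below give

$$L(p,n)\ \le\ N(p,n)\ \le\ L(p,n)+\begin{cases}4,&r\text{ odd},\\3,&r\text{ even}.\end{cases}\tag{2}$$

The upper bound is smaller than $n\rho$ when $r>16$ is odd, and when $r$ is even and $n+\rho>5$. For $n=2$ it is asymptotically half of $n\rho$. The price is additional linear constraints and four cones of dimension $O_n(r)$. Theorem 3 retains most of the saving, for large $r$, with dimensions independent of $r$.

Section 2 proves the lower bound, Section 3 constructs the representations, and Section 4 compares the counts.

## 2 A lower bound: Separation of scales

We work with factorizations of slack functions, following Gouveia, Parrilo and Thomas [6]. The next statement is standard.

**Proposition 1** *A representation (1) can be modified, without increasing the number or dimensions of its cones, so that every affine function with minimum zero on the set equals $\langle Z,A(\mathbf x,\mathbf y)\rangle$ at all feasible points, for some $Z$ in the dual of the product cone. If the set is a cone, its dual has a representation with the same second order cones.*

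**Proof:** Replace the product cone by its smallest face containing all feasible values of $A$. Restrict $(\mathbf x,\mathbf y)$ to the affine subspace on which $A$ lies in the span of that face. Proper faces of $\mathcal Q^d$ are rays or zero, so no second order cone is added, and the system becomes strictly feasible. By conic duality [1], an affine function is nonnegative on the set exactly when it equals $\langle Z,A\rangle+c$ on the subspace, with $Z$ in the dual cone and $c\ge0$. Both claims follow, because $\mathcal Q^d$ is linearly isomorphic to its dual. ■

The slack of a single power inequality is described by the polynomial

$$P(z)=\frac sr z^r-z^s+1-\frac sr,$$

which is positive for $z>0$, $z\neq1$. Let $\rho'=\rho$ for odd $r$ and $\rho'=\rho-1$ for even $r$, so that $L(p,n)=\rho+(n-2)\rho'$. The following proposition adapts the determinant argument of [11, Theorem 11].

**Proposition 2** *Suppose that, for all $z>0$,*

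$$P(z)=\sum_{j\in J}c_jz^{m_j}\big(z^{\gamma_j}+z^{-\gamma_j}-2\big),\qquad c_j>0,\quad \gamma_j\ne0,\tag{3}$$

*where $J$ is finite and the exponents are real. Then $|J|\ge\rho$, and at least $\rho'$ indices satisfy $m_j\ne r/2$.*

**Proof:** By Carathéodory's theorem we may discard terms and change the $c_j$ so that the remaining terms are linearly independent. Let $M$ be the set of their midpoints $m_j$. Negative coefficients arise only at midpoints. Hence $s\in M$, and each endpoint $m_j\pm\gamma_j$ lies in $M\cup\{0,r\}$. The two extreme endpoints are not midpoints, so $M\subset(0,r)$.

The combinations of $z^e$, $e\in M\cup\{0,r\}$, with a double zero at $1$ form a space of dimension $|M|$. Thus each $m\in M$ belongs to exactly one term. Call its endpoints $m^-<m^+$.

For $M'\subset M$, regard the relations $2m-m^--m^+=0$, $m\in M'$, as a linear system whose unknowns are the points of $M'$. Its integer matrix $\Lambda$ is nonsingular. Otherwise, take a kernel vector with a positive maximum and extend it by zero outside $M'$. If $m$ is the largest point attaining the maximum, then $m^+$ attains it too, a contradiction.

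Each row of $\Lambda$ is a sum of two rows with at most one entry $1$, at most one entry $-1$, and zeros elsewhere. A matrix of such rows has determinant $0$ or $\pm1$. By multilinearity,

$$1\le|\det\Lambda|\le2^{|M'|}.$$

For $M'=M$ the right-hand sides lie in $r\mathbb Z$. Cramer's rule gives $r\mid s\det\Lambda$, whence $|M|\ge\rho$. For $r>2$ and $M'=M\setminus\{r/2\}$, we have $s\in M'$ and the right-hand sides lie in $(r/2)\mathbb Z$. Then $r\mid 2s\det\Lambda$, whence $|M'|\ge\rho'$. For $r=2$ we have $\rho'=0$. ■

We now place $n-1$ coordinates on different infinitesimal scales and show that a cone can serve a second scale only through the midpoint $r/2$. Real closed extensions of $\mathbb R$ were used to study second order cone representability by Scheiderer [10].

**Theorem 1** *Every representation of $\mathcal K_p$ has at least $L(p,n)$ cones, whatever their dimensions and the number of linear constraints.*

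**Proof:** Let $k=n-1$. Let $\mathbb F$ be the real closed field of Hahn series $\sum_{\gamma\in\mathbb Q^k}c_\gamma\epsilon^\gamma$ with real coefficients. Order the exponents lexicographically, so that $\epsilon_1$ is a positive infinitesimal and $\epsilon_{i+1}$ is smaller than every power of $\epsilon_i$. Write $g\approx h$ if $g/h-1$ is infinitesimal. For $\zeta\in(0,\infty)^k$, the substitution $\epsilon_i\mapsto\zeta_i\epsilon_i$ is an automorphism $\sigma$ of the ordered field $\mathbb F$ that fixes $\mathbb R$.

Consider the boundary point $(1,\mathbf w)$ and its supporting functional $\ell$, given by

$$w_i=\epsilon_i^s\ \ (i\le k),\qquad w_n=\Big(1-\sum_{i\le k}\epsilon_i^r\Big)^{1/p},\qquad \ell(t,\mathbf v)=t-\sum_{i\le n}w_i^{p-1}v_i.$$

Put $\lambda_i=\sigma w_i/w_i$. Since $\mathbf w$ and $\sigma\mathbf w$ both have $p$-norm one,

$$\ell(1,\sigma\mathbf w)=\sum_{i\le n}w_i^p\Big(\frac{\lambda_i^p}{p}-\lambda_i+1-\frac1p\Big).$$

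The summand with index $i\le k$ equals $\epsilon_i^rP(\zeta_i)$. If $i$ is the first index with $\zeta_i\neq1$, then $\lambda_n-1=O(\epsilon_i^r)$, so the last summand is $O(\epsilon_i^{2r})$. For this $i$,

$$\ell(1,\sigma\mathbf w)\approx\epsilon_i^rP(\zeta_i).\tag{4}$$

Take a representation as in Proposition 1. By the Tarski–Seidenberg transfer principle [4], its properties persist over $\mathbb F$. Choose a feasible value $X=A(1,\mathbf w,\mathbf y)$ and a dual vector $Z$ for $\ell$. As $A$ has real coefficients, $\sigma X$ is a feasible value over $(1,\sigma\mathbf w)$. Therefore $\ell(1,\sigma\mathbf w)$ is the sum, over all blocks, of the nonnegative terms $T_j=\langle Z_j,\sigma X_j\rangle$.

All these terms vanish when $\sigma$ is the identity. A block with $X_j=0$ or $Z_j=0$ contributes nothing for any $\sigma$, and every scalar block is of this kind. In each remaining block, $X_j$ is a nonzero boundary point of a second order cone and $Z_j$ is a tangent functional there. After possibly exchanging the first two coordinates of the block,

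$$X_j=a\,(1,\|\mathbf f\|^2,\mathbf f),\qquad \langle Z_j,(y,z,\mathbf x)\rangle=b\,\big(y\|\mathbf f\|^2+z-2\mathbf f^\top\mathbf x\big)\tag{5}$$

with $a,b>0$. Hence $T_j=b\,(\sigma a)\,\|\sigma\mathbf f-\mathbf f\|^2$. Let $\alpha,\eta\in\mathbb Q^k$ be the leading exponents of $a$ and $ab$. These data depend only on $j$.

*One scale.* Fix $i$. Let $\zeta_i=z\ne1$, and let all other entries of $\zeta$ be $1$. Unless $T_j=0$, there is a first exponent $\gamma$ of $\mathbf f$ with $\gamma_i\ne0$, and

$$T_j\approx c\,\epsilon^{\eta+2\gamma}z^{\alpha_i}(z^{\gamma_i}-1)^2$$

with a real $c>0$ independent of $z$. By (4) and nonnegativity, $\epsilon^{\eta+2\gamma}\le\epsilon_i^r$. Let $J_i$ be the set of cones for which equality holds. Comparing coefficients of $\epsilon_i^r$ gives an identity (3) indexed by $J_i$, with midpoints

$$m_{ji}=\alpha_i+\gamma_i=r/2+\alpha_i-\eta_i/2.\tag{6}$$

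*Two scales.* Let $j\in J_i$, keep the same $\gamma$, and let $l>i$. Take $\zeta_i=2$, $\zeta_l=z$, and all other entries $1$. The coefficient of $\epsilon^\gamma$ in $\sigma\mathbf f-\mathbf f$ is $2^{\gamma_i}z^{\gamma_l}-1$ times that in $\mathbf f$. Since $T_j\le\ell(1,\sigma\mathbf w)$, relation (4) gives

$$c\,2^{\alpha_i}z^{\alpha_l}\big(2^{\gamma_i}z^{\gamma_l}-1\big)^2\le P(2)\qquad\text{for all }z>0.$$

Letting $z\to0$ and $z\to\infty$ forces $\alpha_l=\gamma_l=0$. Because $\eta_l+2\gamma_l=0$, also $\eta_l=0$. By (6), if $j$ belongs to $J_l$ as well, then $m_{jl}=r/2$.

Consequently $J_1$ and the sets $\{j\in J_l:m_{jl}\ne r/2\}$, $2\le l\le k$, are pairwise disjoint. By Proposition 2 they contain at least $\rho+(n-2)\rho'$ cones in total. ■

## 3 Representations that treat the largest coordinate separately

The obstruction above comes from coordinates that tend to zero. On the unit sphere of the $p$-norm, the largest coordinate is at least $n^{-1/p}$. We show that its power can be modeled with four cones, and that linear constraints can single it out.

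### 3.1 Four cones for a power on a bounded range

Parametrize the graph of $v\mapsto v^p$ by $(x^s,x^r)$. The slack of the tangent line at parameter $y$ is a constant multiple of

$$S(x,y)=\frac{2r}{r-s}\big(x^r-p\,x^sy^{r-s}+(p-1)y^r\big).$$

Local decompositions of such functions into weighted squares of differences are the basis of [10]. Here we must also control the number of weights, and use the same cones along the whole arc.

**Proposition 3** *There are absolute constants $\delta,C>0$ with the following property. On every interval $[\theta,\theta']$ with $0<\theta<\theta'\le\theta(1+\delta/r)$,*

$$S(x,y)=\sum_{j=1}^3b_j(y)\|\mathbf f_j(x)-\mathbf f_j(y)\|^2+a(x)\|\mathbf f_4(x)-\mathbf f_4(y)\|^2.\tag{7}$$

*Here $b_1,b_2,b_3$ is the quadratic Bernstein basis of the interval, and $a$ is a polynomial with $\frac14\le a\le\frac12$ and $|a'|\le Cr/\theta$. The $\mathbf f_j$ are polynomial maps into $\mathbb R^r$ with $\|\mathbf f_j'\|\le Cr\theta^{r/2-1}$.*

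**Proof:** By homogeneity assume $\theta=1$. Write $S=r^2(x-y)^2R$. The form $R$ has degree $r-2$ and $R(1,1)=1$. Its coefficients are nonnegative: they are proportional to the second partial sums of the coefficients of $S$, which first increase and then decrease to zero.

Substitute $x=1+\kappa\xi/r$ and $y=1+\kappa\eta/r$, with $0<\kappa\le1$ to be chosen. In these variables $R$ has constant term $1$, and its part of degree $m$ has coefficient $\ell_1$-norm at most $\kappa^m/m!$. We have $R=R_0+\eta R_1$ with the symmetric polynomials

$$R_1=-\frac{R(\xi,\eta)-R(\eta,\xi)}{\xi-\eta},\qquad R_0=R-\eta R_1.$$

Taking the divided difference multiplies the norm in degree $m$ by at most $m$. So $R_0-1$ and $R_1$ have norm $O(\kappa)$, with absolute implied constants.

Let $e_k=(\xi^k-\eta^k)/(\xi-\eta)$ and $\mathbf e=(e_1,\dots,e_r)^\top$, so that $e_1=1$. If $H$ is symmetric and $(\xi-\eta)^2H=\sum h_{kl}\xi^k\eta^l$, then

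$$H=-\tfrac12\sum_{k,l\ge1}h_{kl}e_ke_l.$$

To see this, multiply by $(\xi-\eta)^2$, expand, and use $\sum h_{kl}\xi^{k+l}=0$. Thus $R_i=\mathbf e^\top A_i\mathbf e$ for symmetric matrices with $A_0=\operatorname{diag}(1,0,\dots,0)+O(\kappa)$ and $A_1=O(\kappa)$ in operator norm.

Since $e_{k+1}-\eta e_k=\xi^k$,

$$R=\Big[\mathbf e^\top(A_0+\eta A_1)\mathbf e-\tfrac12e_1^2+\sum_{k=1}^{r-1}(e_{k+1}-\eta e_k)^2\Big]+\Big[\tfrac12-\sum_{k=1}^{r-1}\xi^{2k}\Big].$$

Call the second bracket $a$. The first is $\mathbf e^\top(G_0+\eta G_1+\eta^2G_2)\mathbf e$, where $G_0=\operatorname{diag}(\frac12,1,\dots,1)+O(\kappa)$ and $G_1,G_2=O(1)$. Fix $\kappa$ so that $G_0\succeq\frac13I$.

The variables $\xi,\eta$ range over $[0,\eta_0]$ with $\eta_0\le\delta/\kappa$. The Bernstein coefficients of the matrix polynomial on this interval are

$$M_1=G_0,\qquad M_2=G_0+\tfrac12\eta_0G_1,\qquad M_3=G_0+\eta_0G_1+\eta_0^2G_2.$$

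Choose $\delta\le\kappa/4$ so small that all three are positive definite. Multiplication by $r^2(x-y)^2=\kappa^2(\xi-\eta)^2$ gives (7), with

$$\mathbf f_j=\kappa M_j^{1/2}(\xi,\xi^2,\dots,\xi^r)^\top\ \ (j\le3),\qquad \mathbf f_4=(\kappa\xi,0,\dots,0)^\top.$$

The stated bounds follow from $0\le\xi\le\frac14$. ■

Taking the convex hull of many short arcs would multiply the number of cones. We avoid this by placing the arcs in orthogonal coordinates of the same four cones and correcting the error with linear inequalities.

**Proposition 4** *For every $\Gamma\ge2$ there is a constant $C_\Gamma$ such that, for all rational $p=r/s>1$ and all $l\ge0$, the set*

$$\mathcal E=\{(v,\mathbf z,u)\in\mathbb R_+\times\mathbb R^l\times\mathbb R:\ \Gamma^{-1}\le v^p\le\Gamma,\ \ u\ge v^p+\|\mathbf z\|^2\}$$

*has a representation with four cones of dimension at most $C_\Gamma r+l$.*

**Proof:** All implied constants in this proof depend only on $\Gamma$. The parameter interval $I=[\Gamma^{-1/r},\Gamma^{1/r}]$ has length $\Theta(1/r)$. Divide it into $m_0=O(1)$ equal intervals to which Proposition 3 applies.

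On every second interval, exchange the terms $j=1$ and $j=3$ of (7). The $b_j$ then join into continuous nonnegative functions on $I$ with $b_1+b_2+b_3=1$. On successive intervals, multiply $a$ by a positive constant and divide $\mathbf f_4$ by its square root, so that the pieces of $a$ join into a continuous function $a_4$. Put $a_1=a_2=a_3=b_4=1$. On every interval,

$$a_j,\ b_j=O(1),\qquad a_j',\ b_j',\ \|\mathbf f_j'\|=O(r).$$

Now cut each interval into $m$ equal parts, obtaining consecutive closed intervals $I_1,\dots,I_{m_0m}$. Let $\pi_k(x)$ be the point of $I_k$ nearest to $x$, and let $\mathbf f_{jk}$ be the map $\mathbf f_j$ in use on $I_k$. Define

$$\mathbf F_j(x)=\big(\mathbf f_{jk}(\pi_k(x))\big)_{k\le m_0m},\qquad U(x,y)=\sum_{j=1}^4a_j(x)b_j(y)\|\mathbf F_j(x)-\mathbf F_j(y)\|^2.$$

The difference $W=S-U$ is continuous, is polynomial on each $I_k\times I_{k'}$, and vanishes on each $I_k\times I_k$.

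On $I_k\times I_{k'}$ with $k\ne k'$, the quantity $\|\mathbf F_j(x)-\mathbf F_j(y)\|^2$ is a function of $x$ plus a function of $y$. It is a sum of at most $m_0m$ terms of size $O(m^{-2})$, and its first derivatives are $O(r/m)$. Hence $\partial_x\partial_yU=O(r^2/m)$ there. On the other hand,

$$-\partial_x\partial_yS=2r^2x^{s-1}y^{r-s-1}\ge2r^2/\Gamma.$$

We can therefore fix $m=O(1)$ so that $\omega=-\partial_x\partial_yW$ is a strictly positive polynomial on each of these rectangles.

For $x<y$,

$$W(x,y)=\sum_{k<k'}\ \int_{I_k\cap[x,\infty)}\int_{I_{k'}\cap(-\infty,y]}\omega(x',y')\,dy'\,dx'.\tag{8}$$

Indeed, if $I_k\cap[x,y]=[\alpha,\beta]$, the terms with this $k$ add up to $W(\alpha,y)-W(\beta,y)$, and the sum over $k$ telescopes. For $x\ge y$ the right-hand side of (8) is zero. The mirror formula, with $k>k'$, gives $W$ for $x>y$ and zero otherwise.

By Bernstein's theorem, a polynomial that is positive on a closed rectangle has positive coefficients in the tensor Bernstein basis of some degree. Inserting these expansions of $\omega$ into (8) and its mirror, we obtain

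$$S(x,y)=U(x,y)+\sum_\nu g_\nu(x)h_\nu(y)\qquad\text{on }I\times I,\tag{9}$$

with finitely many nonnegative functions $g_\nu,h_\nu$.

For $y\in I$ and $\mathbf z'\in\mathbb R^l$, consider the affine function

$$\ell_{y,\mathbf z'}(v,\mathbf z,u)=u-p\,y^{r-s}v+(p-1)y^r-2\mathbf z'^\top\mathbf z+\|\mathbf z'\|^2.$$

Its value at $(x^s,\mathbf z,x^r+\|\mathbf z\|^2)$ is $\frac{r-s}{2r}S(x,y)+\|\mathbf z-\mathbf z'\|^2$. Rescale (9) by $\frac{r-s}{2r}$, and append $\mathbf z$ to $\mathbf F_1,\mathbf F_2,\mathbf F_3$. This accounts for the last term, because $b_1+b_2+b_3=1$. Using vectors of the form (5), the value becomes $\langle Z(y,\mathbf z'),X(x,\mathbf z)\rangle$. Here $X(x,\mathbf z)$ lies in a product $\mathcal C$ of an orthant and four cones of dimension at most $m_0mr+l+2$, and $Z(y,\mathbf z')\in\mathcal C^*$.

Finally, impose $\Gamma^{-1/p}\le v\le\Gamma^{1/p}$, $u'\le u$, $X\in\mathcal C$, and

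$$\ell_{y,\mathbf z'}(v,\mathbf z,u')=\langle Z(y,\mathbf z'),X\rangle\qquad\text{for all }y,\mathbf z'.$$

These equations define an affine subspace, so finitely many of them suffice. Every point of $\mathcal E$ extends to a solution, with $u'=v^p+\|\mathbf z\|^2$. Conversely, the equation with $y=v^{1/s}$ and $\mathbf z'=\mathbf z$ gives $u'\ge v^p+\|\mathbf z\|^2$. ■

Multiplying the constant terms of this representation by a variable $t$ gives a homogeneous system that describes $t\mathcal E$ for every $t>0$.

### 3.2 A representation of the p-order cone within four cones of the minimum

For the other coordinates we use the construction of Morenko et al.

**Proposition 5 ([8, Proposition 5 and the proof of Theorem 3])** *For coprime $r>s\ge1$, the set $\{(t,u,v)\in\mathbb R^3_+:v^r\le u^st^{r-s}\}$ has a representation with $\lceil\log_2r\rceil$ three-dimensional cones.*

The largest coordinate is extracted by linear relaxations of comparators, a device used by Goemans [5] and by Kaibel and Pashkovich [7].

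**Theorem 2** *The cone $\mathcal K_p$ has a representation with at most $(n-1)\rho'+4$ cones. Four of them have dimension $O_n(r)$, and the others are three-dimensional. Together with Theorem 1, this proves (2).*

**Proof:** For $(t,\mathbf w)\ge\mathbf0$ consider the linear system

$$\begin{gathered}\mu_1=w_1,\qquad v_1\ge\mu_n,\qquad n^{-1/p}t\le v_1\le t,\\ \mu_i\ge\mu_{i-1},\qquad\mu_i\ge w_i,\qquad v_i=\mu_{i-1}+w_i-\mu_i\ge0\qquad(2\le i\le n).\end{gathered}\tag{10}$$

We claim that $(t,\mathbf w)\in\mathcal K_p$ if and only if (10) has a solution with

$$v_1^p+\dots+v_n^p\le t^p.\tag{11}$$

Convexity gives $\mu_i^p+v_i^p\ge\mu_{i-1}^p+w_i^p$, so (10) implies $\|\mathbf w\|_p\le\|\mathbf v\|_p$. Conversely, given $(t,\mathbf w)\in\mathcal K_p$, take $\mu_i=\max\{w_1,\dots,w_i\}$ and $v_1=\max\{\mu_n,n^{-1/p}t\}$. Then either $\mathbf v$ is a permutation of $\mathbf w$, or all its entries are at most $n^{-1/p}t$. In both cases (11) holds, which proves the claim.

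At $t=0$, system (10) forces $\mathbf w=\mathbf 0$, and the origin satisfies any homogeneous system. So it remains to model (11) for $t>0$. We use Proposition 4 with $\Gamma=n$.

If $r$ is odd, take $l=0$ and impose

$$(v_1,u_1)\in t\mathcal E,\qquad v_i^p\le u_it^{p-1}\ \ (i\ge2),\qquad u_1+\dots+u_n\le t.\tag{12}$$

By Proposition 5 this takes $(n-1)\rho+4$ cones.

Let $r$ be even. The conjugate exponent $r/(r-s)$ has the same numerator. By Proposition 1, applied to the cones without sign restrictions, we may therefore assume $p\ge2$. Take $\mathbf z=(z_2,\dots,z_n)$ and impose

$$(v_1,\mathbf z,t)\in t\mathcal E,\qquad v_i^{p/2}\le z_it^{p/2-1}\ \ (i\ge2).\tag{13}$$

Under (10), this system is solvable exactly when (11) holds. The exponent $p/2$ has numerator $r/2$, so each of the last $n-1$ inequalities takes $\rho-1$ cones (it is linear when $p=2$). The total is $(n-1)(\rho-1)+4$. ■

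The four large cones can be traded for several smaller ones.

**Theorem 3** *For every $n\ge2$ there is a constant $C_n$ such that, for all rational $p=r/s>1$ and all integers $B\ge2$, the cone $\mathcal K_p$ has a representation with at most*

$$L(p,n)+12\lceil\log_Br\rceil$$

*cones, each of dimension at most $C_nB$.*

**Proof:** We change only the constraint involving $\mathcal E$. In (12), replace it by

$$v_1^r\le t^{r-s}u_1^s,\qquad t/n\le u_1\le t.\tag{14}$$

In (13), replace it by (14) and the single cone $\|\mathbf z\|^2\le t(t-u_1)$. The bounds on $u_1$ are harmless, since $u_1=v_1^p/t^{p-1}$ satisfies them. Apart from (14), we have used $L(p,n)$ cones of dimension at most $n+1$.

Let $q=\lceil\log_Br\rceil$ and $\mathbf k=(r-s,\ s,\ B^q-r)$. For $t>0$, the nonlinear inequality in (14) is equivalent to

$$v_1^{B^q}\le t^{k_1}u_1^{k_2}v_1^{k_3}.$$

Let $\mathbf k^{(i)}$ be the vector of residues of $\mathbf k$ modulo $B^i$. Its entries sum to $c_iB^i$, where $c_i\in\{0,1,2\}$, $c_0=0$ and $c_q=1$. Also $\mathbf k^{(q)}=\mathbf k$. Write $\mathbf k^{(i+1)}=\mathbf k^{(i)}+B^i(d_{i1},d_{i2},d_{i3})$, so that $c_{i+1}B=c_i+d_{i1}+d_{i2}+d_{i3}$. Introduce variables $y_i\in[t/n,t]$ with

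$$y_{i+1}^{c_{i+1}B}\le y_i^{c_i}\,t^{d_{i1}}u_1^{d_{i2}}v_1^{d_{i3}}\quad(0\le i<q),\qquad v_1\le y_q.\tag{15}$$

By induction, the first $q$ inequalities imply

$$y_i^{c_iB^i}\le t^{k^{(i)}_1}u_1^{k^{(i)}_2}v_1^{k^{(i)}_3}.$$

Equality can be attained for all $i$ at once, because $t,u_1,v_1\in[t/n,t]$. Hence (15) models the nonlinear part of (14).

Each nontrivial inequality among these $q$ bounds a variable by a weighted geometric mean of at most four variables, with integer weights of sum at most $2B$. Nesting splits it into at most three inequalities $x\le y^{1-\beta}\tilde y^{\beta}$. In each, $\beta\in(0,1)$ has denominator at most $2B$, and all variables may be confined to $[t/n,t]$.

Such an inequality says that $(v,\tilde y)\in y\mathcal E$ for some $v\ge x$, where $\mathcal E$ is taken with exponent $1/\beta$, $\Gamma=n$ and $l=0$. By Proposition 4 it needs four cones of dimension $O_n(B)$. So (15) needs at most $12q$ such cones. ■

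Choosing $B\ge2^{12/\varepsilon}$ gives the following.

**Corollary 1** *For every $n\ge2$ and $\varepsilon>0$ there is $d$ such that, for all rational $p=r/s>1$, the cone $\mathcal K_p$ has a representation with at most $(n-1+\varepsilon)\log_2r+n+11$ cones of dimension at most $d$. By Theorem 1, no coefficient of $\log_2r$ below $n-1$ is possible.*

## 4 Comparison of cone counts

Table 1 evaluates the bounds for several exponents.

Table 1: Numbers of second order cones for $\mathcal K_p$.

| $p$ | $n$ | Morenko et al. [8] | Theorem 2 | Lower bound |
|---|---|---|---|---|
| $19/5$ | 100 | 500 | 499 | 495 |
| $18/5$ | 100 | 500 | 400 | 397 |
| $1001/1000$ | 2 | 20 | 14 | 10 |
| $1024$ | 2 | 20 | 13 | 10 |

The lower bound is attained for $p=2$. It is also attained for $p=4$, $n=2$, by the two cones

$$w_1^2+u^2+v^2\le t^2,\qquad 2w_2^2+(u-t)^2+(v-w_1)^2\le2t^2.$$

For $t=1$ these are two discs in the $(u,v)$-plane. They meet exactly when $w_1,w_2\le1$ and

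$$\sqrt{2-2w_2^2}\ge\sqrt{1+w_1^2}-\sqrt{1-w_1^2},$$

which reduces to $w_1^4+w_2^4\le1$.

We have not determined the additive constant in (2) in general. If all cones must be three-dimensional, Theorem 1 and [8] place the minimum between $L(p,n)$ and $n\rho$, and Theorems 2 and 3 do not narrow that interval. Our constructions add linear constraints, so we make no claim about solver running times.

## References

[1] Ben-Tal, A. and Nemirovski, A. (2001) *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, PA.

[2] Blanco, V., Magron, V., and Martínez-Antón, M. (2025) "On the complexity of p-order cone programs," arXiv:2501.09828.

[3] Blanco, V. and Martínez-Antón, M. (2024) "On minimal extended representations of generalized power cones," *SIAM Journal on Optimization*, **34**; arXiv:2311.10470.

[4] Bochnak, J., Coste, M., and Roy, M.-F. (1998) *Real Algebraic Geometry*, Springer, Berlin.

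[5] Goemans, M. X. (2015) "Smallest compact formulation for the permutahedron," *Mathematical Programming*, **153**, 5–11.

[6] Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013) "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, **38** (2), 248–264.

[7] Kaibel, V. and Pashkovich, K. (2011) "Constructing extended formulations from reflection relations," in *Integer Programming and Combinatorial Optimization*, Springer, 287–300.

[8] Morenko, Y., Vinel, A., Yu, Z., and Krokhmal, P. (2013) "On p-norm linear discrimination," *European Journal of Operational Research*, **231** (3), 784–789.

[9] Reznick, B. (1989) "Forms derived from the arithmetic-geometric inequality," *Mathematische Annalen*, **283**, 431–464.

[10] Scheiderer, C. (2021) "Second-order cone representation for convex sets in the plane," *SIAM Journal on Applied Algebra and Geometry*, **5**; arXiv:2004.04196.

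[11] Wang, J. (2024) "Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation," *SIAM Journal on Optimization*, **34**; arXiv:2206.05924.
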